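\documentclass[12pt]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Cost of Uniformity in Fixed-smoothing Inference\\ for Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper derives the exact tail of the fixed-smoothing Sup-t limit in time-series quantile regression. The limit depends on the entire long-run covariance kernel across quantiles. Its tail, however, is the product of an explicit functional of the pointwise reference distribution and one scalar, which is determined by pointwise variances. The formula holds uniformly over the bandwidth ratio $b$ of a positive semidefinite kernel estimator and over the number $K\ge3$ of terms in a series estimator. For series estimators we also obtain the exact tail of the Sup-Wald limit with $q$ restrictions. Uniformity over quantiles costs exactly two degrees of freedom, and the limit is almost surely finite if and only if $K\ge q+1$. As the level tends to zero, the ratio of uniform to pointwise critical values tends to one for the Bartlett kernel and to infinity for the quadratic spectral kernel and for series estimators.
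\end{abstract}

\section{Introduction}

Many questions in time-series quantile regression (QR) concern a range of quantile levels. When the scores are serially correlated, the standard errors involve a long-run variance (Galvao and Yoon, 2024), and fixed-smoothing theory is used to account for the noise in its estimate. At a single quantile the resulting heteroskedasticity and autocorrelation robust (HAR) statistics have pivotal limits (Hwang and Vald\'es, 2025; Hoga and Schulz, 2025). Chen, Galvao, Rho, Vogelsang and Yoon (2026), henceforth CGRVY, extend the theory to an interval $\T$ of quantiles. Their limits depend on the long-run covariance kernel $\Lambda(\tau_1,\tau_2)$, so they estimate this kernel and simulate the critical values.

This paper asks what uniformity costs under fixed smoothing. By how much does the tail of the supremum exceed the pointwise tail, and which features of the data and of the variance estimator determine the excess? The question has a closed-form answer. Let $t(\tau)$ be the limiting $t$-process, and let $t_\lambda$ have the pointwise fixed-b or fixed-K distribution. We show that, as $c\to\infty$,
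\begin{equation}\label{eq:intro}
\Pr\Big(\sup_{\tau\in\T}|t(\tau)|>c\Big)\sim L\cdot\frac{c\,\E\big[|t_\lambda|;\,|t_\lambda|>c\big]}{2\,\E[t_\lambda^2]},
\qquad L=\int_\T\frac{d\tau}{\tau(1-\tau)\,\kappa(\tau)} .
\end{equation}
Here $\kappa(\tau)$ is the factor by which serial correlation multiplies the asymptotic variance of the estimator at quantile $\tau$.

Three conclusions follow. First, the off-diagonal values of $\Lambda$ do not appear in \eqref{eq:intro}. At small levels, critical values can be computed from pointwise standard errors without simulating a process. Second, for a series estimator with $K\ge3$ terms the tail is of order $c^{-(K-2)}$, against $c^{-K}$ at one quantile. The same two degrees of freedom are lost by Wald tests of any number of restrictions. Third, the cost differs sharply across variance estimators. At small levels, Bartlett uniform bands are relatively no wider than Bartlett pointwise intervals. For the quadratic spectral (QS) kernel and for series estimators, the ratio of the two widths is unbounded.

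The main difficulty is that a fixed-smoothing statistic becomes large chiefly because its denominator becomes small. An exceedance is therefore a visit to a thin cone by a Gaussian process that is nonstationary, non-Markov and, for kernel estimators, infinite-dimensional. We first show that the limiting score process is a semimartingale in the quantile index, whatever the form of the weak dependence. We then apply It\^o's formula to an explicit harmonic function whose level sets are confocal cones. Serial dependence enters through a time change and a drift, and scale invariance of the $t$-statistic removes the leading effect of the drift.

The paper relates to two strands of the literature. The first is fixed-smoothing inference (Kiefer and Vogelsang, 2005; M\"uller, 2007; Sun, 2013, 2014). For a finite-dimensional parameter, Lazarus, Lewis and Stock (2021) show that the QS kernel attains the size--power frontier and that equal-weighted series estimators come close to it. Our comparison concerns a cost that is absent from their setting. We also determine when the uniform invertibility condition assumed by CGRVY holds.

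The second strand is the theory of extremes. For Gaussian processes it is classical that high excursions are governed by the local covariance structure (Pickands, 1969; Berman, 1974; H\"usler, 1990); D\c{e}bicki, Hashorva and Rolski (2026) survey the subject and its extensions to orthant crossings. Worsley (1994) and Cao and Worsley (1999) treat Student and Hotelling fields with differentiable paths, and Telschow and Schwartzman (2022) use such results for confidence bands. On an interval, a smooth Student process loses one degree of freedom. Those formulas require derivatives, which the QR process does not have, and equal weights in the denominator. Imai (2026) develops a bootstrap correction for Studentized suprema with growing degrees of freedom. The closest probabilistic work is Albin (1996), who obtains sharp results on small minima of the norm of certain stationary Hilbert-space-valued Gaussian processes. That problem corresponds to our denominator alone. We are not aware of an earlier exact tail for the ratio with nondifferentiable paths, or of the closed form of the constant in \eqref{eq:intro}.

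Section \ref{sec:model} describes the model and the limits. Section \ref{sec:theory} states the main theorems. Section \ref{sec:inference} draws their implications for inference, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Econometric Model}\label{sec:model}

Let $\T=[\epsilon,1-\epsilon]$ with $0<\epsilon<1/2$. For $\tau\in\T$, the conditional $\tau$-quantile of $y_t$ given $x_t\in\mathbb R^p$ is $x_t'\beta_0(\tau)$. Write $F(\cdot|x)$ and $f(\cdot|x)$ for the conditional distribution function and density. The rank $U_t=F(y_t|x_t)$ is uniform and independent of $x_t$, and the score is $z_t(\tau)=(\tau-1\{U_t\le\tau\})x_t$. Define
\[
\Omega=\E[x_tx_t'],\quad D(\tau)=\E[f(x_t'\beta_0(\tau)|x_t)x_tx_t'],\quad
\Lambda(\tau_1,\tau_2)=\sum_{j\in\mathbb Z}\Cov(z_0(\tau_1),z_j(\tau_2)).
\]
Let $G(\tau)$ be the centered Gaussian process with covariance $\Lambda$; this is $G(1,\tau)$ in CGRVY. The null hypothesis specifies $R\beta_0(\tau)$ on $\T$, where $R$ is a fixed $q\times p$ matrix of rank $q$. The limit of $\sqrt T R(\widehat\beta(\tau)-\beta_0(\tau))$ is
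\[
X(\tau)=RD(\tau)^{-1}G(\tau).
\]

Let $X_0,X_1,\ldots$ be independent copies of $X$. Given weights $\lambda_1\ge\lambda_2\ge\cdots\ge0$, put
\begin{equation}\label{eq:limits}
H(\tau)=\sum_{k\ge1}\lambda_kX_k(\tau)X_k(\tau)',\qquad \W(\tau)=X_0(\tau)'H(\tau)^{-1}X_0(\tau),
\end{equation}
and $t(\tau)=X_0(\tau)/\sqrt{H(\tau)}$ when $q=1$. Proposition 3.1 of CGRVY shows that the sample Wald and $t$ processes converge weakly in $\ell^\infty(\T)$ to these limits. In addition to regularity conditions on the data and the estimators, that proposition assumes
\begin{equation}\label{eq:inv}
H(\tau)\text{ is positive definite for all }\tau\in\T,\text{ almost surely.}
\end{equation}

For the orthonormal series (OS) estimator, $\lambda_k=1/K$ for $k\le K$ and $\lambda_k=0$ otherwise. For kernel estimators we take $\mathcal K\in L^2(\mathbb R)$ to be continuous and positive semidefinite with $\mathcal K(0)=1$, as are the Bartlett, Parzen and QS kernels. The $\lambda_k$ are then the eigenvalues of $\mathcal K((r-s)/b)$ on the mean-zero functions in $L^2[0,1]$. In this case \eqref{eq:limits} is the usual Mercer form of the fixed-b limit (Sun, 2014). It holds jointly in $\tau$ because the eigenfunctions do not depend on $\tau$.

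To treat all smoothing parameters together, define for $\eta>0$
\[
\mathcal S_\eta=\Big\{\lambda:\ \lambda_1\ge\lambda_2\ge\cdots\ge0,\ \ \sum_{k\ge1}\lambda_k\le1,\ \ \sum_{k\ge3}\lambda_k\ge\eta\Big\}.
\]
The class $\mathcal S_{1/3}$ contains the OS weights for every $K\ge3$. For a given kernel, a single class contains the weights for every $b\in(0,1]$.\footnote{All eigenvalues are positive, because $\mathcal K$ has a spectral density and the Fourier transform of a nonzero function on $[0,1]$ has isolated zeros. Their sum is $1-\iint\mathcal K((r-s)/b)\,dr\,ds\le1$. Both this double integral and $\lambda_1$ are at most $\sqrt b\,\|\mathcal K\|_2$. Hence $\sum_{k\ge3}\lambda_k$ is positive, continuous in $b$, and tends to one as $b\to0$.}

When $q=1$, each $t(\tau)$ is distributed as $t_\lambda=Z_0/(\sum_{k\ge1}\lambda_kZ_k^2)^{1/2}$, where the $Z_k$ are independent standard normal variables.

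\section{Tail Theory for the Uniform Limits}\label{sec:theory}

The first assumption collects the parts of Assumption 3 of CGRVY that we use.

\begin{assumption}\label{a:reg}
\begin{enumerate}
\item[i.] $\E\|x_t\|^4<\infty$ and $\Omega$ is positive definite.
\item[ii.] $(y_t,x_t)$ is strictly stationary, and its $\beta$-mixing coefficients $\bar\beta(j)$ decay geometrically.
\item[iii.] For $y$ between the conditional $\epsilon$- and $(1-\epsilon)$-quantiles, $f(y|x)$ is bounded, is bounded away from zero, and has a bounded derivative in $y$, uniformly in $x$.
\item[iv.] The conditional density of $(y_0,y_j)$ given $(x_0,x_j)$ is bounded, uniformly in $j\ne0$.
\end{enumerate}
\end{assumption}

We add a process version of the usual requirement that long-run variances be positive. Let $\mathbb H$ consist of the functions in $L^2([0,1];\mathbb R^p)$ that integrate to zero and are constant on $[0,\epsilon)$ and on $(1-\epsilon,1]$.

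\begin{assumption}\label{a:nondeg}
For every nonzero $g\in\mathbb H$, the series $x_t'g(U_t)$ has positive long-run variance.
\end{assumption}

Assumption \ref{a:nondeg} holds for martingale difference scores. It also holds for a reversible Markov chain with a positive semidefinite transition operator, since all autocovariances are then nonnegative. This covers the Gaussian autoregressive designs simulated by CGRVY.

Define
\[
\Sigma(\tau)=\Var X(\tau),\quad V(\tau)=RD(\tau)^{-1}\Omega D(\tau)^{-1}R',\quad
L=\frac1q\int_\T\tr\big(\Sigma(\tau)^{-1}V(\tau)\big)\,d\tau .
\]
Thus $\Sigma(\tau)$ is the pointwise HAR variance, and $\tau(1-\tau)V(\tau)$ is the sandwich variance that ignores serial correlation. When $q=1$ their ratio is the factor $\kappa(\tau)$ in \eqref{eq:intro}. Without serial correlation, $L$ equals $L_0=2\log((1-\epsilon)/\epsilon)$.

The first theorem describes the limit as a process in the quantile index.

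\begin{theorem}\label{thm:structure}
Suppose Assumptions \ref{a:reg} and \ref{a:nondeg} hold. The law of $G$ on $C(\T;\mathbb R^p)$ is equivalent to the law of $\Omega^{1/2}B^\circ$, where $B^\circ$ is a standard $p$-dimensional Brownian bridge. Moreover,
\begin{equation}\label{eq:sde}
dX(\tau)=V(\tau)^{1/2}dB(\tau)+\theta(\tau)\,d\tau,\qquad\int_\T\E\|\theta(\tau)\|^2d\tau<\infty,
\end{equation}
where $B$ is a standard Brownian motion in the filtration of $G$, $\theta$ is adapted, and $(X,B,\theta)$ is centered and jointly Gaussian.
\end{theorem}

Serial dependence therefore leaves the quadratic variation of $X$ unchanged. We now state the main result. Put
\begin{equation}\label{eq:Psi}
\Psi_\lambda(c)=\frac{c\,\E[|t_\lambda|;\,|t_\lambda|>c]}{2\,\E[t_\lambda^2]},
\qquad\text{where}\quad 2\,\E[t_\lambda^2]=\int_0^\infty\prod_{k\ge1}(1+\lambda_ks)^{-1/2}ds .
\end{equation}

\begin{theorem}\label{thm:main}
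Suppose Assumptions \ref{a:reg} and \ref{a:nondeg} hold and $q=1$. For every $\eta\in(0,1)$,
\[
\lim_{c\to\infty}\ \sup_{\lambda\in\mathcal S_\eta}\left|\frac{\Pr\big(\sup_{\tau\in\T}|t(\tau)|>c\big)}{L\,\Psi_\lambda(c)}-1\right|=0 .
\]
The same holds with $\ge$ in place of $>$.
\end{theorem}

\begin{remark}
For the OS estimator, with $f_K$ the Student density,
\[
\Psi_\lambda(c)=\frac{K-2}{K(K-1)}\,c\,(K+c^2)f_K(c).
\]
As $K\to\infty$ this tends to $c\phi(c)$, where $\phi$ is the normal density. With $L=L_0$ we recover the familiar approximation for a standardized Brownian bridge (Miller and Siegmund, 1982). Because Theorem \ref{thm:main} is uniform, $K\ge3$ or $b$ may vary with $c$ in any manner.
\end{remark}

The next theorem allows several restrictions and covers the smallest values of $K$. Let $\nu=K-q+1$ be the denominator degrees of freedom of the pointwise $F$ limit, and let $\mathsf B$ be the beta function.

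\begin{theorem}\label{thm:wald}
Suppose Assumptions \ref{a:reg} and \ref{a:nondeg} hold.
\begin{enumerate}
\item If $\lambda_{q+1}>0$, then \eqref{eq:inv} holds. This covers all the kernel estimators above and OS estimators with $K\ge q+1$.
\item For the OS estimator with $K=q$, \eqref{eq:inv} fails and $\Pr(\sup_\T\W=\infty)>0$.
\item For the OS estimator with $K\ge q+1$, as $x\to\infty$,
\[
\Pr\Big(\sup_{\tau\in\T}\W(\tau)>x\Big)\sim
\begin{cases}
\dfrac{qL}{\log x},&\nu=2,\\[3mm]
\dfrac{(\nu-2)L}{(\nu-1)\,\mathsf B(\nu/2,q/2)}\Big(\dfrac xK\Big)^{-(\nu-2)/2},&\nu\ge3.
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
At one quantile the tail of $\W(\tau)$ is of order $x^{-\nu/2}$. The loss is thus two degrees of freedom for every $q$, however short the interval $\T$ is. The pointwise rank condition $K\ge q$ does not suffice on a continuum. When $K=q+1$, the logarithm of the level-$\alpha$ critical value is asymptotic to $qL/\alpha$.
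\end{remark}

\section{Implications for HAR Inference}\label{sec:inference}

This section takes $q=1$, maintains Assumptions \ref{a:reg} and \ref{a:nondeg}, and fixes a kernel estimator or an OS estimator with $K\ge3$.

\subsection{Critical Values without Simulation}

Let $t_T(\tau)$ be the sample $t$-process and let $\widehat L$ be a consistent estimator of $L$. Since $V/\Sigma$ is continuous, a Riemann sum of pointwise consistent estimates on a sufficiently slowly refined grid will do. Define
\[
\widehat c_\alpha=\sup\{c>0:\widehat L\,\Psi_\lambda(c)\ge\alpha\},\qquad\sup\emptyset=0.
\]

\begin{proposition}\label{prop:feasible}
Suppose that $t_T\Rightarrow t$ in $\ell^\infty(\T)$, as under Proposition 3.1 of CGRVY. Then
\[
\lim_{\alpha\to0}\ \limsup_{T\to\infty}\Big|\alpha^{-1}\Pr\Big(\sup_{\tau\in\T}|t_T(\tau)|>\widehat c_\alpha\Big)-1\Big|=0 .
\]
\end{proposition}

Theorem \ref{thm:main} also shows what happens if HAR standard errors are combined with fixed-smoothing critical values tabulated for a Brownian bridge. The ratio of limiting size to nominal size tends to $L/L_0$ as $\alpha\to0$. If serial correlation raises the variance at every quantile, then $L<L_0$, and such tables are conservative at all sufficiently small levels.

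\subsection{Choice of the Variance Estimator}

Let $c_\alpha$ and $c^0_\alpha$ be the $(1-\alpha)$-quantiles of $\sup_\T|t|$ and $|t_\lambda|$. Their ratio is the width of the uniform band relative to the pointwise interval.

\begin{proposition}\label{prop:ratio}
\begin{enumerate}
\item For a kernel estimator, as $c\to\infty$,
\[
\Pr\Big(\sup_{\tau\in\T}|t(\tau)|>c\Big)\sim\frac{L\,c^2}{2\,\E[t_\lambda^2]}\,\Pr(|t_\lambda|>c).
\]
\item As $\alpha\to0$, $c_\alpha/c_\alpha^0\to1$ for the Bartlett kernel, whereas $c_\alpha/c_\alpha^0\to\infty$ for the QS kernel and for the OS estimator.
\end{enumerate}
\end{proposition}

The contrast comes from the weights. The Bartlett weights decay polynomially, so many independent terms must be small together for the variance estimate to be small. The QS weights decay faster than exponentially, and few terms need be small.

\subsection{Finite Grids}

The maximum over $n$ quantile levels has tail at most $n\Pr(|t_\lambda|>c)$. By Theorem \ref{thm:main}, a grid with $n=o(c^2)$ therefore captures a vanishing share of the exceedance probability on the continuum.

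Table \ref{tab} indicates the magnitudes. With $K=4$, the formula gives $13.0$ for the continuum. On 17 points, the finest grid in the simulations of CGRVY, the Bonferroni inequality bounds the critical value by about $6.5$. Results for such grids are not in conflict with ours, but for small $K$ they need not describe the continuum.

\begin{table}[h]
\centering
\caption{Five percent critical values for the OS estimator}\label{tab}
\begin{tabular}{lrrrrr}
\toprule
$K$&3&4&8&16&$\infty$\\
\midrule
Pointwise&3.18&2.78&2.31&2.12&1.96\\
Largest root of $L_0\Psi_\lambda(c)=0.05$&48.4&13.0&5.02&3.79&3.06\\
\bottomrule
\end{tabular}
\par\medskip
{\footnotesize\parbox{0.8\linewidth}{Note: $\T=[0.1,0.9]$, so $L_0=\log81$. The second row evaluates the tail approximation. Its entries are not exact or simulated quantiles.}}
\end{table}

\section{Conclusion}\label{sec:conclusion}

In the tail, the infinite-dimensional nuisance parameter of uniform fixed-smoothing inference for QR reduces to the scalar $L$. The remaining factor is an explicit function of the pointwise reference distribution.

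The results have two limits. They concern $T\to\infty$ followed by $\alpha\to0$, and they do not bound the approximation error at a given level or sample size. For kernel Wald tests with $q\ge2$, we have proved finiteness of the supremum but have not obtained its exact tail.

\appendix
\section{Appendix: Proofs of Theorems and Propositions}

The letter $A$ denotes a finite positive constant whose value may change between occurrences.

\begin{proof}[Proof of Theorem \ref{thm:structure}]
We use two standard results.
\begin{enumerate}
\item[(a)] Suppose the covariance of one centered Gaussian law, as a form on the Gaussian Hilbert space of another, is $I+\Gamma$, with $\Gamma$ Hilbert--Schmidt and $I+\Gamma$ invertible. Then the laws are equivalent (Feldman--H\'ajek; Bogachev, 1998, Section 6.4). Their relative entropy is $\frac12\sum_i(\gamma_i-\log(1+\gamma_i))<\infty$, where the $\gamma_i$ are the eigenvalues of $\Gamma$.
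\item[(b)] Suppose a law on path space has finite relative entropy with respect to a diffusion with identity diffusion matrix. Under that law the coordinate process has the same diffusion matrix, and its drift changes by an adapted process whose expected squared $L^2$ norm is finite (F\"ollmer, 1985; L\'eonard, 2012).
\end{enumerate}

After a linear change of regressors we may take $\Omega=I$, so that $\|x_t'g(U_t)\|_2=\|g\|$. Let $\mathbb F$ be the $2p$-dimensional space of functions that vanish on $\T$ and are constant on either side of it. For $j\ne0$, define $\Gamma_j$ on $L^2(\T;\mathbb R^p)\oplus\mathbb F$ by
\[
\langle g,\Gamma_jh\rangle=\Cov(x_0'g(U_0),x_j'h(U_j)).
\]

The compression of $\Gamma_j$ to $L^2(\T;\mathbb R^p)$ is an integral operator. Its kernel is the density on $\T^2$ of the matrix-valued measure
\[
E\mapsto\int x_0x_j'\,1_E(U_0,U_j)\,d(P_{0j}-P_0\otimes P_j),
\]
where $P_t$ is the law of $(x_t,U_t)$ and $P_{0j}$ is the joint law. By Assumption \ref{a:reg}(iii) and (iv), the conditional density of $(U_0,U_j)$ given $(x_0,x_j)$ is bounded on $\T^2$. The kernel is therefore bounded uniformly in $j$. By the Cauchy--Schwarz inequality and Assumption \ref{a:reg}(i), its $L^1$ norm is at most $A\bar\beta(|j|)^{1/2}$. Its $L^2$ norm is thus at most $A\bar\beta(|j|)^{1/4}$.

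For a unit vector $g\in\mathbb F$ we have $\|x_t'g(U_t)\|_4\le A$. The covariance inequality of Davydov (1968), with moments of orders four and two, gives $\|\Gamma_jg\|+\|\Gamma_j^*g\|\le A\bar\beta(|j|)^{1/4}$. Since $\mathbb F$ is finite-dimensional, the Hilbert--Schmidt norm of $\Gamma_j$ is at most $A\bar\beta(|j|)^{1/4}$.

Let $\Gamma$ be the compression of $\sum_{j\ne0}\Gamma_j$ to $\mathbb H$. It is self-adjoint and Hilbert--Schmidt, and $I+\Gamma$ is the long-run covariance form on $\mathbb H$. By Assumption \ref{a:nondeg}, $I+\Gamma$ is injective. Since $\Gamma$ is compact, $I+\Gamma$ is invertible. The functions $u\mapsto v(\tau-1\{u\le\tau\})$, for $v\in\mathbb R^p$ and $\tau\in\T$, span a dense subspace of $\mathbb H$. On these functions the form $I$ gives the covariance of $B^\circ$, and $I+\Gamma$ gives that of $G$. Result (a) proves equivalence and finite entropy.

The bridge has drift $-B^\circ(\tau)/(1-\tau)$. By (b), $G$ is therefore a Brownian motion plus the integral of an adapted drift $\theta_G$ with $\int_\T\E\|\theta_G\|^2<\infty$. For almost every $\tau$, Lebesgue differentiation gives
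\[
\theta_G(\tau)=\lim_{h\downarrow0}h^{-1}\E\big[G(\tau+h)-G(\tau)\,\big|\,G(s),\,s\le\tau\big]\quad\text{in mean square}.
\]
Hence $\theta_G(\tau)$ belongs to the Gaussian space of $G$.

Finally, $\tau\mapsto f(x'\beta_0(\tau)|x)$ has the bounded derivative $f'/f$. So $D$ is Lipschitz, and it is uniformly positive definite by Assumption \ref{a:reg}(i) and (iii). The product rule applied to $RD^{-1}G$ gives \eqref{eq:sde}.
\end{proof}

By the equivalence, $(X(\tau_1),X(\tau_2))$ is nondegenerate whenever $\tau_1\ne\tau_2$. In particular $\Sigma$ is positive definite and $0<L<\infty$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to treat the event $\{\sup|t|\ge c\}$, since $\Psi_\lambda$ is continuous and $\Pr(\sup|t|>c)=\lim_{c'\downarrow c}\Pr(\sup|t|\ge c')$. We argue along an arbitrary sequence of pairs $(c,\lambda)$ with $c\to\infty$ and $\lambda\in\mathcal S_\eta$. No constant below depends on the pair. Write $C=c^2$.

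The $t$-process is unchanged when $X$ is divided by $\sqrt\Sigma$. By \eqref{eq:sde}, $\Sigma$ is absolutely continuous with derivative $V+2\E[X\theta]\in L^2$. After this division and the time change $r=\int_\epsilon^\tau V/\Sigma$, we may assume that
\begin{equation}\label{eq:std}
dX(r)=dB(r)+\theta(r)\,dr\ \text{ on }[0,L],\qquad \E X(r)^2=1,\qquad\int_0^L\E\theta(r)^2dr<\infty .
\end{equation}
Then $\E(X(r)-X(r'))^2\sim|r-r'|$ uniformly as $r-r'\to0$. Together with the nondegeneracy of pairs, this gives, for all $r,r'$,
\begin{equation}\label{eq:incr}
\E(X(r)-X(r'))^2\le A|r-r'|,\qquad 1-\big(\E X(r)X(r')\big)^2\ge|r-r'|/A .
\end{equation}
We use the standard chaining bound: if a centered Gaussian process has increment variances at most $A|h-h'|$, its oscillation over an interval of length $\Delta$ has $L^k$ norm $O(\sqrt\Delta)$ for every $k$. We also use the inequality $\sum_j\lambda_{3j}\ge\frac13\sum_{k\ge3}\lambda_k\ge\eta/3$.

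The first lemma is a crude bound on small values of the denominator.

\begin{lemma}\label{lem:small}
Let $\xi_1,\xi_2,\ldots$ be independent centered continuous Gaussian processes on a compact interval of length at most one. Suppose $\Var\xi_k(h)\ge1/A_0$ and $\E(\xi_k(h)-\xi_k(h'))^2\le A_0|h-h'|$. Then, for $y>0$,
\[
\Pr\Big(\inf_h\sum_{k\ge1}\lambda_k\xi_k(h)^2<y\Big)\le Ay^{1/4},
\]
where $A$ depends only on $A_0$ and $\eta$.
\end{lemma}

\begin{proof}
For $a\in(0,1]$, call $j$ bad if the norm of $(\xi_{3j-2},\xi_{3j-1},\xi_{3j})$ is at most $a$ somewhere. Cover the interval by at most $2a^{-5/2}$ cells of length at most $a^{5/2}$. If $j$ is bad, then for some cell either the norm is at most $2a$ at its left endpoint or the triple oscillates by more than $a$ on it. The first event has probability at most $Aa^3$. By Markov's inequality the second has probability at most $A(a^{5/4}/a)^{12}=Aa^3$. So $j$ is bad with probability at most $Aa^{1/2}$.

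By Markov's inequality again, the bad indices carry more than half of $\sum_j\lambda_{3j}$ with probability at most $2Aa^{1/2}$. Otherwise $\sum_k\lambda_k\xi_k^2\ge\eta a^2/6$ everywhere. Take $y=\eta a^2/6$; for larger $y$ the bound is trivial.
\end{proof}

We next construct the harmonic function. It is the conical counterpart of the classical potential of an ellipsoidal conductor (Kellogg, 1929). From here on $x=(x_0,x_1,\ldots)$ denotes a point of the Hilbert space with squared norm $x_0^2+\sum_{k\ge1}\lambda_kx_k^2$. Coordinates with $\lambda_k=0$ are omitted, and $x_*=(x_k)_{k\ge1}$. The vector $\bX=(X_k)_{k\ge0}$ is a continuous It\^o process in this space. By Lemma \ref{lem:small}, $\bX_*$ never vanishes. We write $|\nabla F|^2=\sum_k(\partial_kF)^2$ and $\Delta F=\sum_k\partial_k^2F$. It\^o's formula holds for smooth $F$, with second-order term $\frac12\Delta F$, after the usual localization (Da Prato and Zabczyk, 2014, Chapter 4).

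For $-1<s\le C$ define
\[
m_s(x)=\sum_{k\ge1}\frac{\lambda_kx_k^2}{1+\lambda_ks},\qquad Y_s(x)=(C-s)m_s(x)-x_0^2 .
\]
Then $|t(r)|\ge c$ if and only if $Y_0(\bX(r))\le0$. For $x_*\ne0$, $Y_s(x)$ has a negative derivative in $s$, and $Y_C(x)=-x_0^2$. If $Y_0(x)>0$, let $S(x)\in(0,C]$ be the root of $Y_s(x)=0$. Otherwise let $S(x)=0$. By the implicit function theorem, the root extends smoothly to a neighborhood of $\{Y_0\ge0,\ x_*\ne0\}$. Put
\[
\Pi(s)=\prod_{k\ge1}(1+\lambda_ks)^{-1/2},\qquad w(s)=\frac{\Pi(s)}{\sqrt{C-s}},\qquad \bar w=\int_0^Cw(s)\,ds,
\]
\[
u(x)=\frac1{\bar w}\int_{S(x)}^Cw(s)\,ds .
\]
Thus $u=1$ on the cone $\{Y_0\le0\}$, and $u=0$ exactly where $x_0=0$. The function $u$ is homogeneous of degree zero. For $v\in(0,1)$, let $s(v)$ be the value of $S$ on the level set $\{u=v\}$. Finally, set
\[
\mu=\E[|t_\lambda|;\,|t_\lambda|>c],\qquad\Phi=\mu/\bar w .
\]

To describe a random point of a level set, let $\zeta_1,\zeta_2,\ldots$ be independent standard normal variables and put
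\[
m=\sum_{k\ge1}\frac{\lambda_k\zeta_k^2}{1+\lambda_kC},\qquad
x^s_k=\zeta_k\sqrt{\frac{1+\lambda_ks}{1+\lambda_kC}}\ \ (k\ge1),\qquad x_0^s=\pm\sqrt{(C-s)m},
\]
with an independent symmetric sign. Then $m_s(x^s)=m$ and $S(x^s)=s$ for $0\le s<C$. Let $\Pr^*$ have density $m^{-1/2}/\E m^{-1/2}$ with respect to $\Pr$, and let $\bZ=(Z_k)_{k\ge0}$. The next lemma is nonasymptotic.

\begin{lemma}\label{lem:flux}
\begin{enumerate}
\item[(i)] $\Delta u=0$ on $\{0<u<1\}$.
\item[(ii)] For measurable $F\ge0$,
\[
\E\Big[\tfrac12|\nabla u(\bZ)|^2F(\bZ);\ 0<u(\bZ)<1\Big]=\Phi\int_0^1\E^*F(x^{s(v)})\,dv .
\]
\item[(iii)] With $s=s(v)$, $\ \Pr(u(\bZ)\ge v)\le\mu/(\sqrt{C-s}\;\Pi(s))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a_0(s)=1/(s-C)$ and $a_k(s)=\lambda_k/(1+\lambda_ks)$ for $k\ge1$. Then $a_k'=-a_k^2$ for every $k\ge0$, and $S$ solves $\sum_{k\ge0}a_k(S)x_k^2=0$. With $J_i=\sum_{k\ge0}a_k(S)^ix_k^2$, implicit differentiation gives
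\[
\partial_kS=\frac{2a_kx_k}{J_2},\qquad
\partial_k^2S=\frac{2a_k}{J_2}-\frac{8a_k^3x_k^2}{J_2^2}+\frac{8J_3a_k^2x_k^2}{J_2^3}.
\]
Hence $|\nabla S|^2=4/J_2$ and $\Delta S=2\sum_{k\ge0}a_k/J_2$. Since $w'/w=-\frac12\sum_{k\ge0}a_k$, we obtain $-\bar w\,\Delta u=w'|\nabla S|^2+w\,\Delta S=0$.

(ii) Multiplying the law of $\bZ_*$ by $\exp(-(C-s)m_s(\bZ)/2)$ changes the precision of $Z_k$ to $(1+\lambda_kC)/(1+\lambda_ks)$. So, for $F_*\ge0$,
\begin{equation}\label{eq:tilt}
\E\Big[\phi\big(\sqrt{(C-s)m_s(\bZ)}\big)F_*(\bZ_*)\Big]=\phi(0)\,\frac{\Pi(C)}{\Pi(s)}\,\E F_*(x^s_*).
\end{equation}
Integrating out $Z_0$ and taking $s=0$ in \eqref{eq:tilt} gives
\begin{equation}\label{eq:mu}
\mu=2\,\E\Big[\phi\big(c\sqrt{m_0(\bZ)}\big)\,m_0(\bZ)^{-1/2}\Big]=2\phi(0)\,\Pi(C)\,\E m^{-1/2}.
\end{equation}

For fixed $x_*$ and each sign of $x_0$, change variables from $x_0$ to $s=S(x)$. Since $x_0^2=(C-s)m_s$, we have $|dx_0/ds|=(C-s)J_2/(2|x_0|)$. Thus $|\nabla S|^2\,|dx_0/ds|=2\sqrt{(C-s)/m_s}$. Summing over the two signs and using \eqref{eq:tilt} and \eqref{eq:mu}, the left side of (ii) equals
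\[
\int_0^C\frac{w(s)^2}{2\bar w^2}\cdot4\sqrt{C-s}\;\phi(0)\frac{\Pi(C)}{\Pi(s)}\,\E\big[m^{-1/2}F(x^s)\big]ds
=\frac\mu{\bar w^2}\int_0^Cw(s)\,\E^*F(x^s)\,ds .
\]
The substitution $s=s(v)$ proves (ii).

(iii) The event is $\{Z_0^2\ge(C-s)m_s(\bZ)\}$. Apply $\Pr(|Z_0|\ge z)\le2\phi(z)/z$, and then \eqref{eq:tilt} and \eqref{eq:mu}.
\end{proof}

We record the consequences for large $c$. Grouping the weights in threes gives
\[
e^{-s/2}\le\Pi(s)\le(1+\eta s/3)^{-3/2},\qquad s\ge0.
\]
It follows that $\int_0^\infty|c\,w(s)1\{s<C\}-\Pi(s)|\,ds\to0$. Indeed, dominated convergence applies on $[0,C/2]$, and the rest of the integral is $O(C^{-1/2})$. Also $\int_0^\infty\Pi=\int_0^\infty\E e^{-sm_0(\bZ)/2}ds=2\E[t_\lambda^2]$. Therefore $s(v)$ stays bounded away from zero and infinity for each fixed $v\in(0,1)$, and
\begin{equation}\label{eq:orders}
\Phi\sim\Psi_\lambda(c),\qquad\Pr(u(\bZ)\ge v)=O(\Phi/C).
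\end{equation}

We also need to compare $\Pr^*$ with $\Pr$. The coefficients $\tilde\lambda_k=\lambda_k/(1+\lambda_kC)$ of $m$ are nonincreasing in $k$, and $\tilde\lambda_k/\lambda_k$ is nondecreasing. Hence $\sum_j\tilde\lambda_{3j}\ge(\eta/3)\E m$. Now $m\ge\sum_j\tilde\lambda_{3j}(\zeta_{3j-2}^2+\zeta_{3j-1}^2+\zeta_{3j}^2)$ and $\E[1/\chi^2_3]=1$. Two applications of Jensen's inequality give $\E m^{-1}\le3/(\eta\,\E m)\le(3/\eta)(\E m^{-1/2})^2$. So, for every event $E$,
\begin{equation}\label{eq:contig}
{\Pr}^*(E)\le\big(3\Pr(E)/\eta\big)^{1/2}.
\end{equation}

The last lemma bounds the probability that a path now at level $v$ has already visited the cone. Fix $r\in(0,L]$. For $0\le h\le r$, let $\rho(h)=\E X(r)X(r-h)$ and $\bar X(h)=X(r-h)-\rho(h)X(r)$. Given $\bX(r)=x$, the path $h\mapsto\bX(r-h)$ has the law of $\rho(h)x+\bar\bX(h)$, where $\bar\bX$ consists of independent copies of $\bar X$. We take these copies independent of $x^s$.

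\begin{lemma}\label{lem:past}
Fix $v\in(0,1/2)$ and let $x=x^{s(v)}$. Let $E_{r,v}$ be the event that $Y_0(\rho(h)x+\bar\bX(h))\le0$ for some $h\in[0,r]$. Then $\limsup\Pr^*(E_{r,v})\le2v$.
\end{lemma}

\begin{proof}
Define $\ell(y)=C\sum_{k\ge1}\lambda_kx_ky_k-x_0y_0$, so that
\begin{equation}\label{eq:expand}
Y_0(\rho x+y)=\rho^2Y_0(x)+2\rho\,\ell(y)+Y_0(y).
\end{equation}
Let $\|\ell\|^2=x_0^2+C^2\sum_{k\ge1}\lambda_k^2x_k^2$. The definition of $x^s$ gives $\E\|\ell\|^2\le(2+s(v))C\le AC$. Given $x$, applying $\ell$ to independent copies of a centered Gaussian process yields $\|\ell\|$ times one copy, in law. Fix $N\ge1$ and split the range of $h$ at $N/C$.

\emph{Distant lags.} Since $Y_0(x)>0$ and $|\rho|\le1$, \eqref{eq:expand} shows that a visit at lag $h$ requires
\begin{equation}\label{eq:far}
C\sum_{k\ge1}\lambda_k\bar X_k(h)^2\le2|\ell(\bar\bX(h))|+\bar X_0(h)^2 .
\end{equation}
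By \eqref{eq:incr}, $\Var\bar X(h)\ge h/A$ and $\E(\bar X(h)-\bar X(h'))^2\le A|h-h'|$. Also $\bar X(0)=0$.

Consider a nonempty block $[n/C,2n/C]\cap[0,r]$, where $n=2^jN$ and $j\ge0$. The supremum of the right side of \eqref{eq:far} over the block has mean at most $A\sqrt n+An/C$. This is at most $A\sqrt n$, because $n/C\le\min(L,n)$. So that supremum reaches $n^{3/4}$ with probability at most $An^{-1/4}$. Apply Lemma \ref{lem:small} to $\xi_k(h)=\sqrt{C/n}\,\bar X_k(nh/C)$. It shows that the left side of \eqref{eq:far} falls below $n^{3/4}$ with probability at most $An^{-1/16}$. Summing over $j$, a visit at some $h\ge N/C$ has $\Pr$-probability at most $AN^{-1/16}$.

\emph{Short lags.} For $h\le N/C$ we have $\rho(h)=1+O(1/C)$, and a visit means $Y_0(x+\bar\bX(h)/\rho(h))\le0$. By \eqref{eq:std}, $\bar X/\rho=W+d$, where $W(h)=B(r-h)-B(r)$ is a standard Brownian motion and
\[
d(h)=-\int_{r-h}^r\theta(r')\,dr'+\big(\rho(h)^{-1}-1\big)X(r-h).
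\]
The process $d$ is centered Gaussian, and
\[
\E\sup_{h\le N/C}d(h)^2\le\frac{2N}C\int_{r-N/C}^r\E\theta^2+O(C^{-2})=o(1/C).
\]
With $\bW$ and $\mathbf d$ the corresponding vectors of copies,
\[
Y_0(x+\bW+\mathbf d)-Y_0(x+\bW)=2\ell(\mathbf d)+C\sum_{k\ge1}\lambda_k(2W_kd_k+d_k^2)-(2W_0d_0+d_0^2).
\]
By the Cauchy--Schwarz inequality, the supremum of the absolute value of this difference over $h\le N/C$ has mean $o(1)$.

Let $s'=s(1/2)$. For every $y$,
\[
Y_0(y)-Y_{s'}(y)=s'\sum_{k\ge1}\frac{\lambda_k(1+\lambda_kC)y_k^2}{1+\lambda_ks'}\ge\frac{s'}{1+s'}\sum_{k\ge1}\lambda_k(1+\lambda_kC)y_k^2 .
\]
The processes $\xi_k(h)=\sqrt{1+\lambda_kC}\,(x_k+W_k(Nh/C))$, $0\le h\le1$, satisfy Lemma \ref{lem:small} under $\Pr$ with $A_0=2N$. Hence $\inf_{h\le N/C}(Y_0-Y_{s'})(x+\bW(h))$ is bounded away from zero in probability. Outside an event of $\Pr$-probability $o(1)$, a visit at a short lag therefore implies $Y_{s'}(x+\bW(h))\le0$. That is, $u(x+\bW(h))\ge1/2$ for some $h\le N/C$.

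For large $C$ we have $x_0^2\ge\frac12\sum_k\lambda_k\zeta_k^2$, which is bounded away from zero in probability. So $x_0+W_0$ does not vanish on $[0,N/C]$, except with $\Pr$-probability $o(1)$. Apart from these exceptional events, a visit at a short lag implies that $u(x+\bW)$ reaches $1/2$ before $0$. Given $x$, Lemma \ref{lem:flux}(i) shows that $u(x+\bW)$, stopped on leaving $(0,1/2)$, is a bounded martingale starting at $v$. It reaches $1/2$ with conditional probability at most $2v$, under $\Pr^*$ as well as $\Pr$.

Applying \eqref{eq:contig} to the distant lags and the exceptional events gives
\[
\limsup{\Pr}^*(E_{r,v})\le2v+AN^{-1/32}.
\]
Let $N\to\infty$.
\end{proof}

We can now complete the proof of the theorem. Fix $\delta\in(0,1/4)$. Choose a smooth $\psi$ that vanishes on $(-\infty,\delta]$ and whose second derivative is a probability density supported in $[\delta,2\delta]$. Then $0\le\psi'\le1$ and $1-2\delta\le\psi(1)\le1$. Write $u_r=u(\bX(r))$ and $\nabla u_r=\nabla u(\bX(r))$. Let $\sigma$ be the first $r$ with $u_r=1$, so that $\{\sigma\le L\}=\{\sup|t|\ge c\}$.

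Apply It\^o's formula to $\psi(u_r)$ up to $\sigma\wedge L$. By Lemma \ref{lem:flux}(ii) with $F=1$, the martingale term has expected quadratic variation at most $2\Phi L$. Using Lemma \ref{lem:flux}(i), we obtain
\begin{align}
&\psi(1)\Pr(\sigma\le L)+\E[\psi(u_L);\sigma>L]-\E\psi(u_0)\nonumber\\
&\quad=\int_0^L\E\Big[\psi'(u_r)\sum_{k\ge0}\partial_ku_r\,\theta_k(r);\ \sigma>r\Big]dr
+\int_0^L\E\Big[\tfrac12\psi''(u_r)|\nabla u_r|^2;\ \sigma>r\Big]dr.\label{eq:ito}
\end{align}
The second and third terms on the left are $O(\Phi/C)$ by \eqref{eq:orders}.

For the drift term, regress $\theta_k(r)$ on $X_k(r)$. This gives $\theta_k(r)=\gamma(r)X_k(r)+\theta_k^\perp(r)$ with the same coefficient for every $k$. The residuals are independent of each other and of $\bX(r)$, and their variance is at most $\E\theta(r)^2$. Since $u$ is homogeneous of degree zero, $\sum_k\partial_ku_r\,X_k(r)=0$. On $\{0<u_r<1\}$ it follows that
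\[
\E\Big[\Big(\sum_k\partial_ku_r\,\theta_k(r)\Big)^2\,\Big|\,\bX(r)\Big]\le|\nabla u_r|^2\,\E\theta(r)^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:orders}, the first integral in \eqref{eq:ito} is at most
\[
\big(2\Phi\Pr(u(\bZ)\ge\delta)\big)^{1/2}\int_0^L\big(\E\theta(r)^2\big)^{1/2}dr=O(\Phi/c)
\]
in absolute value.

For the second integral, condition on $\bX(r)$ and apply Lemma \ref{lem:flux}(ii). It equals
\[
\Phi\int_0^L\int_\delta^{2\delta}\psi''(v)\big(1-{\Pr}^*(E_{r,v})\big)\,dv\,dr .
\]
Lemma \ref{lem:past} and Fatou's lemma now give
\[
(1-4\delta)L\le\liminf\frac{\Pr(\sigma\le L)}\Phi\le\limsup\frac{\Pr(\sigma\le L)}\Phi\le\frac L{1-2\delta}.
\]
Letting $\delta\to0$ and using $\Phi\sim\Psi_\lambda(c)$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wald}]
The determinant calculation below is the one used for Wishart processes by Bru (1991). Let $\Xi$ be the sum of $n$ of the matrices $X_kX_k'$. Where $\Xi$ is nonsingular, the gradient of $\log\det\Xi$ in $X_k$ is $2\Xi^{-1}X_k$. The corresponding Hessian is
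\[
2\Xi^{-1}-2(X_k'\Xi^{-1}X_k)\Xi^{-1}-2\Xi^{-1}X_kX_k'\Xi^{-1}.
\]
Summing over $k$, the second-order term in It\^o's formula for $\log\det\Xi$ is
\begin{equation}\label{eq:logdet}
(n-q-1)\tr(V\Xi^{-1})\,d\tau .
\end{equation}

\emph{Part 1.} It suffices to show that $\det\Xi$ has no zero when $n=q+1$. It is positive at $\tau=\epsilon$. Stop the process when $\int\sum_k\|\theta_k\|^2d\tau$ reaches a given integer, and apply Girsanov's theorem. Since this integral is finite, the claim reduces to the case $\theta=0$. Then $\log\det\Xi$ is a continuous local martingale up to the first zero, by \eqref{eq:logdet}. Being a time-changed Brownian motion, it cannot tend to $-\infty$. So there is no zero.

For the remaining parts, let $\Xi=\sum_{k=1}^KX_kX_k'$ and $\Xi_+=\Xi+X_0X_0'$. Define
\[
g=\log\det\Xi_+-\log\det\Xi=\log(1+\W/K).
\]

\emph{Part 2.} When $K=q$, the values of the square matrix $(X_1,\ldots,X_q)$ at the two ends of $\T$ have a nondegenerate joint Gaussian law. With positive probability their determinants have opposite signs, so $\det\Xi$ has a zero. By part 1, $\det\Xi_+$ is bounded away from zero. Hence $g\to\infty$ as $\tau$ approaches the first zero of $\det\Xi$.

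\emph{Part 3.} Put $a=\tr(V\Xi^{-1})$, $a_+=\tr(V\Xi_+^{-1})$ and $\gamma=(\nu-2)/2$. By \eqref{eq:logdet}, the second-order term for $g$ is $(\nu-1)a_+-(\nu-2)a=a_+-2\gamma(a-a_+)$. The gradients give $d\langle g\rangle=4(a-a_+)\,d\tau$.

Let $\xi=(e^{\gamma g}-1)/\gamma$ if $\gamma>0$, and $\xi=g$ if $\gamma=0$. In It\^o's formula for $\xi$ the terms in $a-a_+$ cancel. So $\xi\ge0$ is a continuous semimartingale with drift
\[
\vartheta=e^{\gamma g}\Big\{a_++\sum_{k=0}^K(\nabla_kg)'\theta_k\Big\}.
\]

Fix $\tau$. By rotation invariance, the column space of the $(K+1)\times q$ matrix with rows $X_k'$ is uniformly distributed and independent of $\Xi_+$. The variable $e^{-g}=1-X_0'\Xi_+^{-1}X_0$ is the squared distance from a coordinate vector to that space. It is therefore $\mathrm{Beta}(\nu/2,q/2)$ and independent of $\Xi_+$. Together with the inverse Wishart mean $\E\,\Xi_+^{-1}=\Sigma^{-1}/(\nu-1)$, this gives
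\begin{equation}\label{eq:meandrift}
\E[e^{\gamma g}a_+]=\frac{\mathsf B(1,q/2)}{\mathsf B(\nu/2,q/2)}\cdot\frac{\tr(V\Sigma^{-1})}{\nu-1},\qquad \mathsf B(1,q/2)=\frac2q .
\end{equation}
It also shows that $\E\xi(\tau)$ is finite and constant in $\tau$.

Regress $\theta_k$ on $X_k$, writing $\theta_k=\mathcal MX_k+\theta_k^\perp$ with a common matrix $\mathcal M$. The function $g$ is unchanged when one invertible matrix is applied to every $X_k$. Hence $\sum_k(\nabla_kg)'\mathcal MX_k=0$. Given $X_0(\tau),\ldots,X_K(\tau)$, the remaining sum $\sum_k(\nabla_kg)'\theta_k^\perp$ is centered. Its conditional variance is at most $\E\|\theta(\tau)\|^2$ times
\[
\sum_k\|\nabla_kg\|^2=4\tr(\Xi^{-1}-\Xi_+^{-1})\le4e^g\tr\Xi_+^{-1}.
\]
The inequality holds because $\Xi^{-1}\Xi_+$ has eigenvalues $1,\ldots,1,e^g$. Since $\gamma+1/2<\nu/2$, we have $\E e^{(\gamma+1/2)g}<\infty$. Therefore $\int_\T\E|\vartheta|\,d\tau<\infty$, and \eqref{eq:meandrift} gives
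\[
\int_\T\E\vartheta\,d\tau=\frac{2L}{(\nu-1)\,\mathsf B(\nu/2,q/2)}=:\Theta .
\]

We finish with the stopping argument that gives the tail of the supremum of a strict local martingale (Elworthy, Li and Yor, 1997). Let $\sigma_y$ be the first $\tau$ with $\xi(\tau)\ge y$. The stopped process is bounded by $\max(y,\xi(\epsilon))$ and its drift is integrable, so its local martingale part has mean zero. Thus
\[
y\Pr\Big(\sup_\T\xi\ge y\Big)+\E(\xi(\epsilon)-y)^+
=\E\xi(\epsilon)-\E[\xi(1-\epsilon);\sigma_y>1-\epsilon]+\E\int_\epsilon^{\sigma_y\wedge(1-\epsilon)}\vartheta\,d\tau .
\]
By part 1, $\sup_\T\xi<\infty$ almost surely. Dominated convergence and $\E\xi(\epsilon)=\E\xi(1-\epsilon)$ give $y\Pr(\sup_\T\xi\ge y)\to\Theta$. The same limit then holds with strict inequality. The threshold $\W=x$ corresponds to $y\sim(x/K)^\gamma/\gamma$ if $\nu\ge3$, and to $y\sim\log x$ if $\nu=2$. Substitution gives both formulas.
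\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:feasible}]
The function $\Psi_\lambda$ is positive and continuous, and it tends to zero because $\E[t_\lambda^2]<\infty$. Let $c(l)=\sup\{c:l\,\Psi_\lambda(c)\ge\alpha\}$, which is nondecreasing in $l$. For fixed $l>0$ and small $\alpha$ we have $l\,\Psi_\lambda(c(l))=\alpha$, and $c(l)\to\infty$ as $\alpha\to0$.

Fix $\delta\in(0,1)$. With probability tending to one, $c((1-\delta)L)\le\widehat c_\alpha\le c((1+\delta)L)$. By the portmanteau theorem, every limit point of the rejection probability lies between
\[
\Pr\big(\sup|t|>c((1+\delta)L)\big)\quad\text{and}\quad\Pr\big(\sup|t|\ge c((1-\delta)L)\big).
\]
By Theorem \ref{thm:main}, these are asymptotic to $\alpha/(1+\delta)$ and $\alpha/(1-\delta)$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ratio}]
Write $p(c)=\Pr(|t_\lambda|>c)$ and $\mu(c)=\E[|t_\lambda|;|t_\lambda|>c]$. The function
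\[
n(s)=\sum_{k\ge1}\frac{\lambda_ks}{1+\lambda_ks}=-2\,\frac{d\log\Pi(s)}{d\log s}
\]
is increasing. Craig's (1991) formula $\Pr(|Z_0|>z)=\frac2\pi\int_0^{\pi/2}e^{-z^2/(2\sin^2\omega)}d\omega$ gives $p(c)=\frac2\pi\int_0^{\pi/2}\Pi(c^2/\sin^2\omega)\,d\omega$. In \eqref{eq:mu}, $m$ is decreasing in $c$. These two representations show that, for $\gamma\ge1$,
\begin{equation}\label{eq:dil}
p(\gamma c)\le\gamma^{-n(c^2)}p(c),\qquad\mu(\gamma c)\ge\gamma^{-n(\gamma^2c^2)}\mu(c).
\end{equation}

For a kernel estimator, $n(s)\to\infty$. Then \eqref{eq:dil} gives $\mu(c)=c\,p(c)+c\int_1^\infty p(\gamma c)\,d\gamma\sim c\,p(c)$, and part 1 follows from Theorem \ref{thm:main}.

For part 2, fix $\gamma>1$ and take $c=c_\alpha^0$, so that $p(c)=\alpha$. If $n(s)/\log s\to\infty$, part 1 and \eqref{eq:dil} give
\[
\alpha^{-1}\Pr(\sup|t|>\gamma c)\le A\,c^2\gamma^{-n(c^2)}\to0 .
\]
Since $c_\alpha\ge c_\alpha^0$, this proves $c_\alpha/c_\alpha^0\to1$. If $n(s)/\log s\to0$, then Theorem \ref{thm:main}, \eqref{eq:dil} and $\mu(c)\ge c\,p(c)$ give
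\[
\alpha^{-1}\Pr(\sup|t|>\gamma c)\ge A^{-1}c^2\gamma^{-n(\gamma^2c^2)}\to\infty,
\]
so $c_\alpha/c_\alpha^0\to\infty$. It remains to find the growth of $n$ for each estimator.

For the OS estimator, $n(s)\le K$.

For the Bartlett kernel, consider mean-zero functions $f$ supported in $[0,b]$. On these the quadratic form of the kernel is $\frac2b\int_0^b(\int_0^rf)^2dr$. The min--max principle with the functions $\cos(\pi kr/b)$ gives $\lambda_k\ge2b/(\pi k)^2$. Hence $n(s)\ge\sqrt s/A$ for large $s$.

The QS kernel is an entire function. Its Taylor polynomial of degree $k$ in $(r-s)/b$ defines an operator of rank at most $k+1$, and the remainder is $O(e^{-ak})$ on $[0,1]^2$ for every $a>0$. Thus $\lambda_k=O(e^{-ak})$, and $n(s)\le\sum_k\min(1,\lambda_ks)\le a^{-1}\log s+O(1)$. As $a$ is arbitrary, $n(s)=o(\log s)$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

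Albin, J. M. P. (1996). Minima of $H$-valued Gaussian processes. \emph{Annals of Probability} 24, 788--824.

Berman, S. M. (1974). Sojourns and extremes of Gaussian processes. \emph{Annals of Probability} 2, 999--1026.

Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

Bru, M.-F. (1991). Wishart processes. \emph{Journal of Theoretical Probability} 4, 725--751.

Cao, J. and Worsley, K. J. (1999). The detection of local shape changes via the geometry of Hotelling's $T^2$ fields. \emph{Annals of Statistics} 27, 925--942.

Chen, K., Galvao, A. F., Rho, S., Vogelsang, T. J. and Yoon, J. (2026). Fixed-smoothing uniform inference for quantile regression. arXiv:2609.05883.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proceedings of IEEE MILCOM}, 571--575.

Da Prato, G. and Zabczyk, J. (2014). \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed. Cambridge University Press.

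Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and Its Applications} 13, 691--696.

D\c{e}bicki, K., Hashorva, E. and Rolski, T. (2026). Exact asymptotics for Gaussian extremes: scalar methods and vector extensions. arXiv:2612.45775.

Elworthy, K. D., Li, X.-M. and Yor, M. (1997). On the tails of the supremum and the quadratic variation of strictly local martingales. \emph{S\'eminaire de Probabilit\'es XXXI}, 113--125.

F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}, 156--163. Springer.

Galvao, A. F. and Yoon, J. (2024). HAC covariance matrix estimation in quantile regression. \emph{Journal of the American Statistical Association} 119, 2305--2316.

Hoga, Y. and Schulz, C. (2025). Self-normalized inference in (quantile, expected shortfall) regressions for time series. Working paper.

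H\"usler, J. (1990). Extreme values and high boundary crossings of locally stationary Gaussian processes. \emph{Annals of Probability} 18, 1141--1158.

Hwang, J. and Vald\'es, G. (2025). HAR inference for quantile regression in time series. Working paper.

Imai, S. (2026). Satterthwaite-type approximation for suprema of Studentized empirical processes. arXiv:2612.45061.

Kellogg, O. D. (1929). \emph{Foundations of Potential Theory}. Springer.

Kiefer, N. M. and Vogelsang, T. J. (2005). A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. \emph{Econometric Theory} 21, 1130--1164.

Lazarus, E., Lewis, D. J. and Stock, J. H. (2021). The size-power tradeoff in HAR inference. \emph{Econometrica} 89, 2497--2516.

L\'eonard, C. (2012). Girsanov theory under a finite entropy condition. \emph{S\'eminaire de Probabilit\'es XLIV}, 429--465.

Miller, R. and Siegmund, D. (1982). Maximally selected chi square statistics. \emph{Biometrics} 38, 1011--1016.

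M\"uller, U. K. (2007). A theory of robust long-run variance estimation. \emph{Journal of Econometrics} 141, 1331--1352.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Transactions of the American Mathematical Society} 145, 51--73.

Sun, Y. (2013). A heteroskedasticity and autocorrelation robust $F$ test using an orthonormal series variance estimator. \emph{Econometrics Journal} 16, 1--26.

Sun, Y. (2014). Let's fix it: fixed-$b$ asymptotics versus small-$b$ asymptotics in heteroskedasticity and autocorrelation robust inference. \emph{Journal of Econometrics} 178, 659--677.

Telschow, F. J. E. and Schwartzman, A. (2022). Simultaneous confidence bands for functional data using the Gaussian kinematic formula. \emph{Journal of Statistical Planning and Inference} 216, 70--94.

Worsley, K. J. (1994). Local maxima and the expected Euler characteristic of excursion sets of $\chi^2$, $F$ and $t$ fields. \emph{Advances in Applied Probability} 26, 13--42.
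\par}

\end{document}
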